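\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}

\begin{document}

\title{A two-phase rule for generative diffusion models with generic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a mixture of two Gaussians, the potential that drives reverse diffusion is a quadratic form minus a $\ln\cosh$ term. We prove that this solvable case is the local form of every macroscopic instability on a bounded time interval, where macroscopic means that the denoising posterior has a covariance eigenvalue of the order of the dimension $d$. The data may have any distribution in the ball of radius $\sqrt d$. We assume the exact score and a random anisotropy of the noise, of size $O(d^{-1/2})$, drawn independently of the data. With high probability the posterior then consists of at most two phases at all these times simultaneously, and over windows of length $O(1/d)$ the reverse process is close in total variation to that of a two-point data set. We also give a condition on the Franz-Parisi potential around typical data points that forces such an event, with no finite training set required. Finally, for isotropic noise and any data of finite variance, we express the quenched Franz-Parisi free energy through the entropy production, up to a universal second-order error.
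\end{abstract}

\maketitle

\section{Introduction}
A generative diffusion model turns data into noise by a Langevin dynamics and produces new samples by running that dynamics backward~\cite{Sohl,Song}. The backward motion is a descent in a time-dependent potential, and the decisions that shape a sample are taken where this potential is unstable~\cite{Raya,Biroli}. Yu and Huang~\cite{YH} analyzed a mixture of two Gaussians, for which the potential is a quadratic term minus $2\ln\cosh$. They connected it with entropy production and with an inference problem in which the noisy state acts as quenched disorder. They also proposed to detect the collapse transition through the Franz-Parisi potential of this inference problem, without a finite training set. They examined the proposal in one dimension and left high dimension open.

Related works treat critical windows of mixtures~\cite{LiChen}, speciation between general classes~\cite{Achilli}, cascades in a random landscape~\cite{Foam}, first-order transitions in spin glasses~\cite{Ghio}, and collapse onto a training set~\cite{Biroli,Paul}. The walls of the potential have been described as shocks and caustics~\cite{Sarkar,Sakamoto}. These studies leave a basic question unanswered for general data. Can three, or infinitely many, macroscopically different alternatives compete at the same moment, as the states of a spin glass do? It is known that the posterior is a single phase at \emph{most} times~\cite{Eldan,Barbier}. Such results discard a set of times of total length $O(1/d)$, and this is exactly the set on which the transitions occur. Here we study those exceptional times. There are three results, all for the exact score.

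First, and mainly, we prove a two-phase rule. Take any data distribution in the ball of radius $\sqrt d$, and make the noise slightly anisotropic in a random way. Then, apart from an early stage of generation, with high probability the trajectory never meets a posterior with more than two macroscopic phases. The $\ln\cosh$ potential and its $\tanh$ drift are therefore the normal form of every macroscopic instability after that stage. The constants depend on neither the data nor the dimension. The use of a small perturbation and of invariance under reweighting is inspired by spin glass theory~\cite{AC,Panchenko}. We apply these ideas to the occupation measure of the rare unstable times, together with a mass transport argument in the spirit of Ref.~\cite{BLPS}.

Second, we show that these events do occur and can be predicted from geometry. If the Franz-Parisi potential around typical data points is flat enough on an interval, relative to its height, then with high probability the denoiser jumps by a macroscopic amount within a time $O(1/d)$. The closest earlier results are the sharp threshold for codes of large distance~\cite{TZ} and the all-or-nothing theorem of Niles-Weed and Zadik~\cite{NWZ}. Both concern discrete data, whereas our condition also covers continuous distributions.

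Third, for isotropic noise and any data of finite variance, we determine the quenched Franz-Parisi free energy up to a second-order error in the coupling. Its Legendre transform has degenerate minima in high dimension exactly when the entropy production rate jumps. The calculation uses the known reading of a mismatched free energy as a cross entropy~\cite{Iba,Verdu}. A different use of the Franz-Parisi potential, for low-degree estimation, is developed in Ref.~\cite{TWZ}.

Section~\ref{sec-f} sets up the dynamics and derives a sum rule. Section~\ref{sec-r} presents the three results, and Sec.~\ref{sec-c} discusses their limits. The longer proofs are in the appendices.

\section{Forward diffusion and statistical inference}\label{sec-f}
\subsection{Forward dynamics and the denoising posterior}
We consider the Ornstein-Uhlenbeck process
\begin{equation}\label{ou}
\dot X=-X+\sqrt2\,M^{-1}\xi,\qquad X\in\R^d,
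\end{equation}
where $\xi$ is standard white noise and $M$ is an invertible matrix. The usual model has $M=I$. Let $p(X,t)$ be the density at time $t$. The reverse process is the exact time reversal of Eq.~\eqref{ou}, so it ends in the data distribution for every $M$. Its drift is $-(M^\top M)^{-1}\nabla U$, with the potential
\begin{equation}
U(X,t)=-2\ln p(X,t)-\tfrac12|MX|^2 .
\end{equation}

Write $x_0=X_0/\sqrt d$ and let $\mu$ be its law. Except in Sec.~\ref{sec-fp}, we assume $|x_0|\le1$. Define the signal-to-noise ratio $s$ and the microscopic time $\tau$ by
\begin{equation}
s=\frac1{e^{2t}-1},\qquad \tau=sd .
\end{equation}
Both increase during generation. Solving Eq.~\eqref{ou} and using time inversion of Brownian motion gives
\begin{equation}
Y_\tau:=\sqrt{ds(1+s)}\,MX_t=\tau Mx_0+W_\tau,
\end{equation}
where $W$ is a standard Brownian motion independent of $x_0$. This is the stochastic localization form of the reverse process~\cite{Montanari}. Let $\F_\tau$ be generated by $M$ and the path of $Y$ up to time $\tau$. The law of $x_0$ given $\F_\tau$ is the posterior
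\begin{equation}\label{post}
\nu_\tau(dx)\propto\exp\left(Y_\tau\cdot Mx-\frac\tau2|Mx|^2\right)\mu(dx).
\end{equation}
Its mean $m_\tau$ is the rescaled denoiser, and we call its covariance $C_\tau$. Writing $p$ as a Gaussian convolution gives the potential around the current state:
\begin{equation}\label{pot}
U(X,t)=\left(s+\tfrac12\right)|MX|^2-2\ln\int e^{h\cdot x}\nu_\tau(dx)+\text{const},
\qquad h=\sqrt{ds(1+s)}\,M^\top M(X-X_t).
\end{equation}

\subsection{Susceptibility and a sum rule}
For a probability measure $\nu$ on the unit ball, let $C(\nu)$ be its covariance. We call the operator norm $\chi(\nu)=\|C(\nu)\|$ its susceptibility, and we regard a measure with small $\chi$ as a single phase. By Eq.~\eqref{pot}, at fixed $t$ a susceptibility of order one produces a negative curvature of $U$ of order $d$. We call this a macroscopic instability. The following standard estimate (compare Ref.~\cite{Eldan}) shows that such instabilities are brief.

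\begin{lemma}\label{sum}
Fix $M$ with $\|M-I\|\le1/2$, and let $J=\int_0^\infty\chi(\nu_\tau)^2d\tau$. Then $\E J\le4$ and $\E J^2\le32$.
\end{lemma}
\begin{proof}
It\^o's formula applied to Eq.~\eqref{post} gives $dm_\tau=C_\tau M^\top dB_\tau$, where $dB_\tau=dY_\tau-Mm_\tau d\tau$ defines an $\F_\tau$-Brownian motion. We have $|m_\tau|\le1$, and the Frobenius norm of $C_\tau M^\top$ is at least $\chi(\nu_\tau)/2$. The It\^o isometry therefore gives $\E[\int_\tau^\infty\chi(\nu_u)^2du\mid\F_\tau]\le4$. This proves the first bound. The second follows from $J^2=2\int_0^\infty\chi(\nu_\tau)^2\int_\tau^\infty\chi(\nu_u)^2du\,d\tau$.
\end{proof}

In particular, the set of $s$ at which $\chi\ge\varepsilon$ has expected length at most $4/(\varepsilon^2d)$.

\section{Phase transitions of the reverse generative dynamics}\label{sec-r}
\subsection{The two-phase rule}
We measure the susceptibility that remains after the best splitting into two parts:
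\begin{equation}\label{res}
\chi_*(\nu)=\inf_A\left\|\nu(A)\,C(\nu(\cdot|A))+\nu(A^c)\,C(\nu(\cdot|A^c))\right\|.
\end{equation}
Here $A$ ranges over Borel sets, and a part of zero mass contributes zero. Clearly $\chi_*\le\chi$. A small value of $\chi_*$ means that $\nu$ consists of at most two phases.

\begin{theorem}[Two-phase rule]\label{main}
For every $\varepsilon\in(0,1)$ there is a number $K$ with the following property. Fix any dimension $d$, any distribution $\mu$ on the unit ball, and any $0<\delta\le1/K$. Let
\begin{equation}
M=I+\frac{\delta}{\sqrt d}\,G,
\end{equation}
where $G$ has independent standard Gaussian entries and is independent of the data and the noise. Then, with probability at least $1-\varepsilon$ over $G$ and the trajectory, $\|M-I\|\le1/2$ and
\begin{equation}
\chi_*(\nu_\tau)<\varepsilon\quad\text{simultaneously at all times with}\quad s\ge\frac K{\delta\sqrt d}.
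\end{equation}
\end{theorem}

To cover an interval $0<t\le t_0$ in high dimension, one can take $\delta=K(e^{2t_0}-1)/\sqrt d$. Each entry of $M-I$ is then of order $1/d$. A small fixed $\delta$ covers all $t\le\frac14\ln d-O(1)$. Some early times must be excluded: data concentrated on the corners of a fixed triangle have three phases when $s$ is of order $1/d$.

The proof is in Appendix~\ref{app-a}, and its mechanism is as follows. Let $R=x_0\cdot x$ be the overlap with the sample being generated. A shift of the noise along $x_0$ adds a field $\theta_1R$ to the log-posterior. A shift of $M$ along $x_0x_0^\top$ adds a field $\theta_2R^2$. Both shifts are too small to be detected statistically. If three phases coexisted, these fields could suppress one and keep the other two in balance, over an arbitrarily large range of field strengths. All the resulting unstable posteriors would be about as likely as the original one, which would violate the sum rule.

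\subsection{Normal form of the potential and the dynamics}
\begin{corollary}\label{normal}
On the event of Theorem~\ref{main}, at each time covered by that theorem there are $\bar m,v\in\R^d$ and $z\in\R$ such that the following statements hold.

(a) For every $X$, with $h$ as in Eq.~\eqref{pot},
\begin{equation}\label{nf}
U(X,t)=\left(s+\tfrac12\right)|MX|^2-2h\cdot\bar m-2\ln\cosh(h\cdot v+z)+\mathrm{const},
\end{equation}
up to an error of at most $\varepsilon|h|^2e^{2|h|}$.

(b) For every $L>0$, the law of $(Y_{\tau+u}-Y_\tau)_{0\le u\le L}$ given $\F_\tau$ is within total variation distance $e^{6L}\sqrt\varepsilon$ of the law of $\hat Y$. Here $\hat Y_0=0$, $z_0=z$, and
\begin{equation}\label{tanh}
d\hat Y_u=M(\bar m+v\tanh z_u)\,du+dB_u,\qquad dz_u=|Mv|^2\tanh z_u\,du+Mv\cdot dB_u .
\end{equation}

(c) The second largest eigenvalue of $C_\tau$ is at most $\varepsilon$.
\end{corollary}

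Part (b) concerns all $d$ coordinates of the reverse process. The data enter the approximating dynamics only through two vectors and one number.

\begin{proof}
Choose a splitting for which the norm in Eq.~\eqref{res} is at most $\varepsilon$. Call the two conditional laws $\nu_\pm$, with weights $p_\pm$ and means $m_\pm$. Set $\bar m=(m_++m_-)/2$, $v=(m_+-m_-)/2$ and $\tanh z=p_+-p_-$. If one part has zero mass, use $\nu_\pm=\nu_\tau$ and $p_\pm=1/2$ instead. Since $C_\tau$ is the matrix in Eq.~\eqref{res} plus $4p_+p_-vv^\top$, part (c) follows.

For (a), Taylor's formula around $m_\pm$ gives
\[
0\le\int e^{h\cdot x}\nu_\tau(dx)-\sum_\pm p_\pm e^{h\cdot m_\pm}\le\tfrac12\varepsilon|h|^2e^{|h|}.
\]
The sum equals $e^{h\cdot\bar m}\cosh(h\cdot v+z)/\cosh z$ and is at least $e^{-|h|}$. Take logarithms and use Eq.~\eqref{pot}.

For (b), let $P_x$ be the law on $[0,L]$ of Brownian motion with drift $Mx$. The true conditional law is $\int P_x\,\nu_\tau(dx)$. Equation~\eqref{tanh} is the reverse process of the two-point prior, and its law is $\sum_\pm p_\pm P_{m_\pm}$. The likelihood ratio of $\int P_x\,\nu_\pm(dx)$ with respect to $P_{m_\pm}$ has second moment $\E e^{LQ}$, where $Q=M(x-m_\pm)\cdot M(x'-m_\pm)$ and $x,x'$ are independent samples of $\nu_\pm$. We have $\E Q=0$, $|Q|\le9$ and $\E Q^2\le(3/2)^4\chi(\nu_\pm)$. The variance of the ratio is thus at most $3L^2e^{9L}\chi(\nu_\pm)$, and the total variation distance is at most half its square root. Finally, $p_\pm\chi(\nu_\pm)\le\varepsilon$ gives $\sum_\pm p_\pm\chi(\nu_\pm)^{1/2}\le\sqrt{2\varepsilon}$. The distance between the mixtures is at most $\frac{\sqrt6}2Le^{9L/2}\sqrt\varepsilon\le e^{6L}\sqrt\varepsilon$.
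\end{proof}

\subsection{Collapse from the geometry of the data}
We next ask when a macroscopic instability must occur. Consider a sequence of distributions with $d\to\infty$, and sets $\G$ of typical points with $\mu(\G)\to1$. The cumulative Franz-Parisi potential of the data around a reference $x$ is
\begin{equation}
\V_x(r)=-\frac1d\ln\mu\{x'\in\G:\ x\cdot x'\ge r\}.
\end{equation}

\begin{theorem}[Collapse criterion]\label{geo}
Let $0\le r_0<r_1\le1$, $0<a_-\le a_+$ and $b$ be constants such that, for all large $d$ and all $x\in\G$,
\[
a_-\le\V_x(r_1)\le a_+,\qquad \V_x(r_0)\ge b .
\]
Suppose that
\begin{equation}\label{crit}
a_+-b<\vartheta a_-,\qquad \vartheta=\frac{(r_1-r_0)^2}{1-r_0^2}.
\end{equation}
Let $M$ be any sequence of matrices with $\|M-I\|\to0$, for instance $M=I$. Then there is $w>0$, and for every $\varepsilon>0$ there is $L$ independent of $d$, such that the following holds with probability at least $1-\varepsilon-o(1)$. There are times $bd\le\tau_1<\tau_2\le Ld$ with
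\begin{equation}
\tau_2-\tau_1\le L,\qquad |m_{\tau_2}-m_{\tau_1}|\ge\frac w2,\qquad \chi(\nu_\tau)\ge\frac{w^2}{32}\ \text{ on }[\tau_1,\tau_2].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app-b}. In the original variables, the denoiser moves by order $\sqrt d$ within a time $O(1/d)$, at a time $t$ of order one. If $\delta\to0$ and $\delta\sqrt d\to\infty$, Theorems~\ref{main} and~\ref{geo} both apply, and exactly two phases are present during this event. Three cases illustrate the criterion.

(i) Suppose that $\V_x$ converges uniformly on $\G$ to a function that is constant and positive on $[r_0,r_1]$. Then Eq.~\eqref{crit} holds. Such a plateau is the cumulative form of a secondary Franz-Parisi minimum behind a barrier~\cite{FP}.

(ii) For the uniform law on $e^{ad}$ points of the unit sphere and $r_1=1$, the criterion becomes $b>2ar_0/(1+r_0)$. This is the threshold of Ref.~\cite{NWZ}, where a bound of this kind at \emph{every} overlap gives an all-or-nothing transition of the mean error. Here a strict bound at \emph{one} overlap gives a jump along individual trajectories. Codes with all pairwise overlaps below $r_0$ satisfy it, so the number two in Theorem~\ref{main} cannot be lowered.

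(iii) Let the data lie on the unit sphere, and let $0<\rho\le1$. Suppose that all balls of radii $\rho/2$ and $\rho$ centered on the support have mass between $e^{-(a+\kappa)d}$ and $e^{-(a-\kappa)d}$. This models a manifold of dimension $O(\kappa d)$ that is nearly flat at scale $\rho$ and has about $e^{ad}$ patches of that size. With $r_0=1-\rho^2/2$ and $r_1=1-\rho^2/8$ we get $\vartheta\ge\rho^2/8$. The criterion then holds if $a>17\kappa/\rho^2$, so the population distribution itself undergoes an abrupt collapse.

\subsection{Entropy production and the glass transition}\label{sec-fp}
We finally turn to the averaged potential proposed in Ref.~\cite{YH}. In this subsection $M=I$, and we assume only that $\E|X_0|^2<\infty$. Let $\langle\cdot\rangle$ denote the average over a replica $X'$ drawn from the law of $X_0$ given $X_t$. Define
\begin{equation}
\bar q_d(s)=\frac1d\E\langle|X'-X_0|^2\rangle,\qquad
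F_d(\lambda,s)=-\frac1d\E\ln\left\langle e^{\lambda|X'-X_0|^2}\right\rangle .
\end{equation}
The function $\bar q_d$ is twice the minimum mean square error per coordinate. It is nonincreasing and at most $2/s$. By integration by parts and Tweedie's formula, the entropy production rate $\pi(t)=\E|X_t+\nabla\ln p(X_t,t)|^2$ satisfies
\begin{equation}\label{epr}
\frac{\pi(t)}d=s+\frac s{1+s}\left(\frac{\E|X_0|^2}d-1\right)-\frac{s(1+s)}2\,\bar q_d(s).
\end{equation}

\begin{theorem}\label{fp}
(a) For every $d$, $s>0$ and $\lambda<s/2$, with $u=s-2\lambda$,
\begin{equation}\label{fpf}
F_d(\lambda,s)=\frac14\int_s^{u^2/s}\bar q_d(s')\,ds'-\mathcal R,\qquad
0\le\mathcal R\le\frac12\left(\frac su-1-\ln\frac su\right).
\end{equation}

(b) Suppose that $\bar q_d$ converges almost everywhere to a nonincreasing function $\bar q$, as it always does along a subsequence. Put $F=\liminf_dF_d$ and define the Franz-Parisi potential $V(q,s)=\sup_{\lambda<s/2}[F(\lambda,s)+\lambda q]$. Then $V\ge0$, and
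\begin{equation}
V(q,s)=0\quad\Longleftrightarrow\quad \bar q(s+)\le q\le\bar q(s-).
\end{equation}
If $\bar q$ jumps at $s_c>0$ from $q_-$ down to $q_+$, then for $q_+<q<q_-$,
\begin{equation}\label{kauz}
V(q,s_c-\gamma)=\frac\gamma4(q_--q)+o(\gamma)\qquad\text{as }\gamma\downarrow0 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app-c}. If $\E|X_0|^2/d$ also converges, Eq.~\eqref{epr} shows that $V$ has degenerate minima exactly when the limiting entropy production rate jumps. Equation~\eqref{kauz} is the linear vanishing that glass theory interprets as an entropy crisis.

As an example, take a mixture of $e^{o(d)}$ Gaussians with covariance $\sigma^2I$. The mutual information between $X_0$ and $X_t$ is $\frac d2\ln(1+s\sigma^2)+o(d)$, so $\bar q=2\sigma^2/(1+s\sigma^2)$ is continuous. The inflection points found in one dimension in Ref.~\cite{YH} therefore do not become a static glass transition of that mixture at any fixed $t>0$.

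\section{Conclusion}\label{sec-c}
For bounded data and slightly anisotropic random noise, the two-Gaussian model describes each macroscopic decision of the exact reverse process after its early stage. The data determine when these decisions occur and which two alternatives compete, and the local dynamics is approximately Eq.~\eqref{tanh}. The Franz-Parisi potential gives a sufficient condition for such events, and its averaged version detects the jumps of the entropy production rate.

We do not know whether Theorem~\ref{main} holds for exactly isotropic noise, or for $d^{-1}\ll s\ll d^{-1/2}$. It does not describe covariance eigenvalues that diverge more slowly than $d$, as they do at continuous transitions. The effect of errors in a learned score on these brief events also remains to be studied.

\appendix
\section{Proof of the two-phase rule}\label{app-a}
Suppose that Theorem~\ref{main} fails for some $\varepsilon$. Then there is a sequence of instances $(d,\mu,\delta)$, indexed by $K\to\infty$, with $\delta\le1/K$ and failure probability above $\varepsilon$. We show that this probability tends to zero. Put
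\[
S=K\sqrt d/\delta\ge K^2,\qquad \eta=K^{-1/2},\qquad \mathcal E=\{\|M-I\|\le\eta\}.
\]
The times in question are $\tau\ge S$. The standard bound $\E\|G\|\le2\sqrt d$~\cite{Vershynin} gives $\P(\mathcal E^c)\le2\delta/\eta\to0$. For a nonnegative function $\Phi(\nu,x_0)$, define the expected occupation
\begin{equation}
\N[\Phi]=\E\left[\one_{\mathcal E}\int_S^\infty\Phi(\nu_\tau,x_0)\,d\tau\right].
\end{equation}
Define $\N'$ in the same way with the event $\{\|M-I\|\le1/2\}$. Lemma~\ref{sum} gives $\N'[\chi^2]\le4$.

We use two elementary facts, both consequences of the formula $\mathrm{Var}(f)=\min_a\E(f-a)^2$.

(F1) If $d\nu'/d\nu\ge c$, then the covariance matrix of any observables under $\nu'$ is at least $c$ times their covariance matrix under $\nu$.

(F2) Both $\chi$ and $\chi_*$ are $4$-Lipschitz for the distance $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$. Indeed, each equals $\inf_\psi\sup_{|h|=1}\int[h\cdot(x-\psi(x))]^2\nu(dx)$, where $\psi$ takes one value, respectively at most two values, in the unit ball. The integrand lies in $[0,4]$.

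\subsection{Reduction to an occupation time}
It suffices to prove
\begin{equation}\label{goal}
\N[\one\{\chi_*\ge\varepsilon\}]\to0\qquad\text{for every }\varepsilon>0 .
\end{equation}
To see this, let $\sigma$ be the first $\tau\ge S$ with $\chi_*(\nu_\tau)\ge\varepsilon$, and work on $\mathcal E\cap\{\sigma<\infty\}$. The path $\nu_\tau$ is continuous in total variation, so $\chi_*(\nu_\sigma)\ge\varepsilon$. Given $\F_\sigma$, the expected relative entropy of $\nu_{\sigma+u}$ with respect to $\nu_\sigma$ is the mutual information of a Gaussian channel. It is at most $u\|M\|^2/2\le2u$. Pinsker's inequality gives $\E[\|\nu_{\sigma+u}-\nu_\sigma\|_{\rm TV}\mid\F_\sigma]\le\sqrt u$. By (F2) and Markov's inequality, for each $u\le(\varepsilon/16)^2$ we have $\chi_*(\nu_{\sigma+u})\ge\varepsilon/2$ with conditional probability at least $1/2$. Therefore
\[
\P(\mathcal E,\ \sigma<\infty)\le512\,\varepsilon^{-2}\,\N[\one\{\chi_*\ge\varepsilon/2\}].
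\]

\subsection{Two fields that can be applied at no cost}
Let $R=x_0\cdot x\in[-1,1]$. For $\theta=(\theta_1,\theta_2)$, define the tilted measure
\[
\nu^\theta(dx)\propto e^{\theta_1R+\theta_2R^2}\nu(dx).
\]
We identify $\R^1$ with the axis $\theta_2=0$. Set
\[
f_1(\nu)=\mathrm{Var}_\nu(R),\qquad f_2(\nu)=\det\mathrm{Cov}_\nu(R,R^2).
\]
Both take values in $[0,1]$, and $f_1\le\chi$. We suppress the dependence on $x_0$.

\begin{lemma}\label{key}
For $k=1,2$ and every fixed bounded box $\mathcal B\subset\R^k$,
\begin{equation}\label{keyeq}
\limsup_{K\to\infty}\ \N\left[f_k(\nu)\int_{\mathcal B}\chi(\nu^\theta)^2d\theta\right]\le16 .
\end{equation}
\end{lemma}
\begin{proof}
Implicit constants in this proof depend only on $\mathcal B$. We first show that, uniformly in $\theta\in\mathcal B$,
\begin{equation}\label{inv}
\N\left[f_k(\nu)\chi(\nu^\theta)^2\right]\le2\,\N'\left[f_k(\nu^{-\theta})\chi(\nu)^2\right]+o(1).
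\end{equation}

\emph{The shift.} With $\Delta=x-x_0$, Eq.~\eqref{post} reads $\nu_\tau\propto e^{H_\tau}\mu$, where
\[
H_\tau=W_\tau\cdot M\Delta-\frac\tau2|M\Delta|^2 .
\]
Divide $[S,\infty)$ into windows $[T,(1+\eta)T)$, with $T=S(1+\eta)^j$ and $j\ge0$. For one such window, put $\theta_0=\theta_1+2\theta_2|x_0|^2$ and
\begin{equation}
M'=M-\frac{\theta_2}Tx_0x_0^\top,\qquad W'_\tau=W_\tau+\theta_0x_0\min(\tau/T,1).
\end{equation}
Let $H'_\tau$ and $\nu'_\tau$ be built from $(x_0,M',W')$. Write $\tilde R=x_0\cdot\Delta=R-|x_0|^2$. For $\tau$ in the window, direct expansion gives
\begin{equation}\label{exp}
H'_\tau-H_\tau=\left(\theta_0+\frac\tau T\theta_2\tilde R\right)x_0\cdot M\Delta
-\frac{\theta_2}T\tilde R\,x_0\cdot W'_\tau-\frac{\tau\theta_2^2}{2T^2}\tilde R^2|x_0|^2 .
\end{equation}

Let $\mathcal E_1$ be the event that $|x_0\cdot W_\tau|\le\eta\tau$ for all $\tau\ge S$. Time inversion and Doob's inequality give $\P(\mathcal E_1^c)\le1/(\eta^2S)\le1/K$. On $\mathcal E\cap\mathcal E_1$ we have $x_0\cdot M\Delta=\tilde R+O(\eta)$, and the last two terms of Eq.~\eqref{exp} are $O(\eta)$. Hence, uniformly in $x$,
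\[
H'_\tau-H_\tau=\theta_0\tilde R+\theta_2\tilde R^2+O(\eta)=\theta_1R+\theta_2R^2+\text{const}+O(\eta).
\]
The density of $\nu'_\tau$ with respect to $\nu_\tau^\theta$ is therefore $e^{O(\eta)}$. So is the density of $(\nu'_\tau)^{-\theta}$ with respect to $\nu_\tau$. By (F1), for large $K$ we have on $\mathcal E\cap\mathcal E_1$
\begin{equation}\label{pw}
f_k(\nu_\tau)\chi(\nu_\tau^\theta)^2\le2f_k\big((\nu'_\tau)^{-\theta}\big)\chi(\nu'_\tau)^2,\qquad \|M'-I\|\le\tfrac12 .
\end{equation}

\emph{The cost of the shift.} Given $x_0$, the change from $(M,W)$ to $(M',W')$ is a deterministic translation of the Gaussian variables $(G,W)$. Its Cameron-Martin norm is at most
\[
\ell_T:=\frac{|\theta_2|\sqrt d}{\delta T}+\frac{|\theta_1|+2|\theta_2|}{\sqrt T}=O\left(\frac1K\sqrt{\frac ST}\right).
\]
The corresponding likelihood ratio has mean one and variance at most $e^{\ell_T^2}-1$. Define
\[
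\Xi_T=\one\{\|M-I\|\le\tfrac12\}\int_T^{(1+\eta)T}f_k(\nu_\tau^{-\theta})\chi(\nu_\tau)^2d\tau,
\]
and let $\Xi'_T$ be the same function of $(x_0,M',W')$. Lemma~\ref{sum} gives $\E\,\Xi_T^2\le32$. By the Cauchy-Schwarz inequality, $\E\,\Xi'_T\le\E\,\Xi_T+O(\ell_T)$. Summed over all windows, these errors are $O(1/(K\eta))=o(1)$.

Together with Eq.~\eqref{pw}, this bounds the contribution of $\mathcal E\cap\mathcal E_1$ to the left side of Eq.~\eqref{inv} by the right side. For the remaining event, (F1) gives $\chi(\nu^\theta)=O(\chi(\nu))$. Its contribution is $O(\E[J\one_{\mathcal E\cap\mathcal E_1^c}])=O(K^{-1/2})$, again by Lemma~\ref{sum}. This proves Eq.~\eqref{inv}.

\emph{Integration over the fields.} The function $f_k(\nu^\theta)$ is the Jacobian of the map sending $\theta\in\R^k$ to the first $k$ moments of $R$ under $\nu^\theta$. If $f_k(\nu)=0$, this Jacobian vanishes identically. Otherwise the map is the gradient of a strictly convex function, so it is injective. Its image lies in $[-1,1]$ or in $[-1,1]\times[0,1]$. In every case
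\[
\int_{\R^k}f_k(\nu^{-\theta})\,d\theta\le2 .
\]
Integrating Eq.~\eqref{inv} over $\mathcal B$ gives the bound $4\N'[\chi^2]+o(1)\le16+o(1)$.
\end{proof}

\subsection{The overlap takes at most two values}
Fix $\nu$, $x_0$ and $\theta_2\ge0$. The function $\theta_1R+\theta_2R^2$ is nondecreasing on $[-1,1]$ for $\theta_1=2\theta_2$, and nonincreasing for $\theta_1=-2\theta_2$. The first tilt cannot lower the mean of $R$, and the second cannot raise it. Some $\theta_1^*\in[-2\theta_2,2\theta_2]$ therefore leaves the mean unchanged.

The density $g(R)$ of this tilt is convex and has mean one. The set $\{r\in[-1,1]:g(r)\le1\}$ is thus a nonempty interval $[c_1,c_2]$, and
\[
(g(R)-1)(R-c_1)(R-c_2)\ge0 .
\]
Integrate against $\nu$, and use $\int(g-1)\,d\nu=\int(g-1)R\,d\nu=0$. We obtain $\int(g-1)R^2d\nu\ge0$, so this tilt does not decrease the variance of $R$.

By (F1), $\chi(\nu^\theta)\ge f_1(\nu^\theta)\ge f_1(\nu)/e$ whenever $|\theta_1-\theta_1^*|\le1/2$. For the box $\mathcal B=[-2\Theta-1,2\Theta+1]\times[0,\Theta]$, it follows that
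\[
\int_{\mathcal B}\chi(\nu^\theta)^2d\theta\ge\Theta e^{-2}f_1(\nu)^2 .
\]
Since $\Theta$ is arbitrary, Lemma~\ref{key} with $k=2$ yields $\N[f_2f_1^2]\to0$.

Now define the distance of the overlap from a two-valued variable by
\[
\omega(\nu)^2=\min_{c_1,c_2\in\R}\int\min_i(R-c_i)^2d\nu .
\]
The minimum is attained with $c_1,c_2\in[-1,1]$, and $\omega^2\le f_1$. By linear regression, $f_2=f_1\min_P\int P(R)^2d\nu$, where $P$ ranges over monic quadratic polynomials. A minimizing $P$ has mean zero, so its roots $c_1,c_2$ are real. Then $P(R)^2\ge\min_i(R-c_i)^4$, and Jensen's inequality gives $f_2\ge f_1\omega^4$. Thus $f_2f_1^2\ge\omega^{10}$, and
\begin{equation}\label{two}
\N[\one\{\omega>\omega_0\}]\to0\qquad\text{for every }\omega_0>0 .
\end{equation}

\subsection{Each value of the overlap carries one phase}
Fix $\Theta>0$ and set $\omega_0=\varepsilon e^{-2\Theta}/(16\Theta)$. Suppose that $\chi_*(\nu)\ge\varepsilon$ and $\omega(\nu)\le\omega_0$. Let $\hat R$ be $R$ rounded to the nearer of the optimal points $c_1,c_2\in[-1,1]$. Apply Eq.~\eqref{res} to the level sets of $\hat R$. One of them, say $A=\{\hat R=c_1\}$, satisfies $\nu(A)\chi(\nu(\cdot|A))\ge\varepsilon/2$.

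Take $|\theta_1|\le\Theta$ with $\theta_1(c_1-c_2)\ge0$. The measure $\hat\nu\propto e^{\theta_1\hat R}\nu$ has $\hat\nu(A)\ge\nu(A)$ and the same conditional law on $A$. Hence $\chi(\hat\nu)\ge\varepsilon/2$. Moreover,
\[
\|\nu^{(\theta_1,0)}-\hat\nu\|_{\rm TV}\le\frac{\int|e^{\theta_1R}-e^{\theta_1\hat R}|\,d\nu}{\int e^{\theta_1R}\,d\nu}\le\Theta e^{2\Theta}\omega_0=\frac\varepsilon{16}.
\]
By (F2), $\chi(\nu^{(\theta_1,0)})\ge\varepsilon/4$ on at least half of $[-\Theta,\Theta]$. Lemma~\ref{key} with $k=1$, combined with Eq.~\eqref{two}, now gives
\[
\limsup_{K\to\infty}\N[f_1\one\{\chi_*\ge\varepsilon\}]\le\frac{256}{\Theta\varepsilon^2}.
\]
Since $\Theta$ is arbitrary, the left side is zero.

Finally, $\mathcal E$ and $\chi_*(\nu_\tau)$ are $\F_\tau$-measurable, and $x_0$ has conditional law $\nu_\tau$. Therefore
\[
\E[f_1\mid\F_\tau]=\E[x_0^\top C_\tau x_0\mid\F_\tau]\ge\operatorname{Tr}C_\tau^2\ge\chi_*(\nu_\tau)^2 .
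\]
It follows that $\varepsilon^2\N[\one\{\chi_*\ge\varepsilon\}]\le\N[f_1\one\{\chi_*\ge\varepsilon\}]\to0$. This proves Eq.~\eqref{goal} and Theorem~\ref{main}.

\section{Proof of the collapse criterion}\label{app-b}
We construct a slab that the posterior mean must cross, although the posterior never puts appreciable mass in it. The estimate is a version, uniform in time, of the conditional second moment bound in Ref.~\cite{NWZ}.

Since $0<\vartheta\le1$, Eq.~\eqref{crit} implies $b>0$. The function
\[
\Psi(s)=a_+-b+\min(0,s/2-a_-)-\vartheta s/2
\]
attains its maximum on $[0,\infty)$ at $s=2a_-$, where it is negative. It decreases linearly afterward. Choose $\gamma>0$ with $\Psi(s)\le-\gamma(1+s)$ for all $s\ge0$, and set $w=\min(\gamma,r_1-r_0)/2$.

Until the last step, replace $\mu$ by $\mu(\cdot|\G)$. This changes the law of $(x_0,Y)$ by $o(1)$ in total variation. By Doob's inequality for $\nu_\tau(\G^c)$, it changes the posterior by $o(1)$ uniformly in time, in probability. The masses in the hypothesis change by a factor $1+o(1)$.

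\subsection{Martingale bounds}
Let $\Gamma_i(y)=\{x:x\cdot y\ge r_i\}$. Draw a companion $y$ from $\mu(\cdot|\Gamma_1(x_0))$, independently of $W$. Define
\[
E_\tau(x)=e^{Y_\tau\cdot Mx-\tau|Mx|^2/2},\qquad Z_\tau=\int E_\tau\,d\mu,\qquad
D_\tau=\int_{\Gamma_1(y)}\frac{E_\tau(x)}{\mu(\Gamma_1(x))}\,\mu(dx).
\]
Relative to Wiener measure, the path $Y$ up to time $\tau$ has density $Z_\tau$. Given $(x_0,y)$ its density is $E_\tau(x_0)$, and given $y$ its density is $D_\tau/D_0$. The law of $y$ has density $D_0$ relative to $\mu$, so $\P(D_0<1/d)\le1/d$.

For any finite measure $\varrho$, the ratio of $\int E_\tau\,d\varrho$ to one of these densities is a nonnegative martingale under the corresponding law. By Doob's inequality, with probability at least $1-1/d$ it stays below $d$ times the mass of $\varrho$ at all times. We call this the maximal inequality.

Fix a small $\zeta>0$. Write $A\lesssim B$ if, with probability $1-o(1)$, we have $A\le Be^{c\zeta(\tau+d)}$ for all $\tau\ge0$. Here and below $c$ denotes absolute constants. With probability $1-o(1)$, both $|Mx_0\cdot W_\tau|$ and $|My\cdot W_\tau|$ stay below $\zeta(\tau+d)$. In particular, $E_\tau(x_0)\lesssim e^{\tau/2}$.

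The maximal inequality for the unit mass at the origin gives $1/Z_\tau\lesssim1$. Applied given $(x_0,y)$, it gives $\int_{\Gamma_i(y)}E_\tau\,d\mu\lesssim\mu(\Gamma_i(y))E_\tau(x_0)$. Since $y\in\G$, we obtain
\begin{equation}\label{caps}
\nu_\tau(\Gamma_0(y))\lesssim e^{\tau/2-db},\qquad
\frac{D_\tau}{Z_\tau}\le e^{da_+}\nu_\tau(\Gamma_1(y))\lesssim e^{da_+}\min(1,e^{\tau/2-da_-}).
\end{equation}

\subsection{An empty slab}
Call $x$ regular at time $\tau$ if $Mx\cdot(Y_\tau-\tau Mx)\le2\zeta(\tau+d)$. An irregular point has $E_\tau((1+\zeta)x)\ge e^{2\zeta^2d}E_\tau(x)$. The maximal inequality gives $\int E_\tau((1+\zeta)x)\mu(dx)\le dZ_\tau$. With probability $1-o(1)$, the irregular points therefore have posterior mass at most $de^{-2\zeta^2d}$ at all times.

Put $\alpha=(r_1-r_0)/(1-r_0^2)\le1$ and $g=y-r_0x$. The maximal inequality given $y$ yields
\begin{equation}\label{slabm}
\int_{\Gamma_0(y)}E_\tau(x+\alpha g)\,\mu(dx)\lesssim e^{-db}D_\tau .
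\end{equation}
Consider a regular $x$ in the slab $r_0\le x\cdot y\le r_0+w$. Then $|g|^2\le1-r_0^2$ and $y\cdot(x_0-x)\ge r_1-r_0-w$. Using $Y_\tau=\tau Mx_0+W_\tau$, regularity and $\|M-I\|\to0$, we find
\[
Mg\cdot(Y_\tau-\tau Mx)\ge\tau(r_1-r_0-w)-c\zeta(\tau+d).
\]
Since $\alpha(r_1-r_0)=\alpha^2(1-r_0^2)=\vartheta$, it follows that
\[
\ln\frac{E_\tau(x+\alpha g)}{E_\tau(x)}=\alpha Mg\cdot(Y_\tau-\tau Mx)-\frac\tau2\alpha^2|Mg|^2\ge\tau\left(\frac\vartheta2-w\right)-c\zeta(\tau+d).
\]
Combining this with Eqs.~\eqref{caps} and~\eqref{slabm} gives
\[
\nu_\tau(\text{regular points of the slab})\lesssim e^{d\Psi(s)+w\tau}\le e^{-\gamma(\tau+d)/2}.
\]
For small enough $\zeta$, with probability $1-o(1)$ the whole slab has posterior mass $o(1)$ at all times. By Eq.~\eqref{caps}, we can also arrange that $\nu_{bd}(\Gamma_0(y))=o(1)$.

\subsection{Crossing the slab}
Return to the original $\mu$, with $y$ defined arbitrarily when $x_0\notin\G$. The two conclusions just obtained remain valid. At time $bd$ we thus have $y\cdot m_\tau\le r_0+o(1)$. Comparison with the estimator $M^{-1}Y_\tau/\tau$ gives $\E|m_\tau-x_0|^2\le4d/\tau$. At time $Ld$, with $L>b$, we therefore have $y\cdot m_\tau\ge r_1-w\ge r_0+w$, except with probability $4/(Lw^2)+o(1)$.

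By continuity there is an interval $[\tau_1,\tau_2]$ on which $y\cdot m_\tau$ passes from $r_0+w/4$ to $r_0+3w/4$ and stays between these values. Then $|m_{\tau_2}-m_{\tau_1}|\ge w/2$. Throughout this interval at least half of the posterior mass lies outside the slab, so $\chi(\nu_\tau)\ge\frac12(w/4)^2$. Hence $\tau_2-\tau_1\le1024J/w^4$. Lemma~\ref{sum} and Markov's inequality complete the proof for large enough $L$.

\section{Proof of the Franz-Parisi formula}\label{app-c}
Let $Z$ be a standard Gaussian vector and let $\rho_s$ be the density of $X_0+Z/\sqrt s$. This variable is a multiple of $X_t$. Its entropy is $I(s)+\frac d2\ln(2\pi e/s)$, where $I(s)$ is its mutual information with $X_0$. The I-MMSE identity~\cite{GSV} states that $I'(s)$ is half the minimum mean square error, that is, $I'(s)=\frac d4\bar q_d(s)$.

Put $u=s-2\lambda$ and $v=u^2/s$. Completing the square gives
\[
-\frac s2\left|X'-X_0-\frac Z{\sqrt s}\right|^2+\lambda|X'-X_0|^2
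=-\frac u2\left|X'-X_0-\frac Z{\sqrt v}\right|^2+\frac12\left(\frac su-1\right)|Z|^2 .
\]
Exponentiating and integrating $X'$ against the data distribution, we obtain
\begin{equation}
\left\langle e^{\lambda|X'-X_0|^2}\right\rangle=\left(\frac su\right)^{d/2}e^{(s/u-1)|Z|^2/2}\,
\frac{\rho_u(X_0+Z/\sqrt v)}{\rho_s(X_0+Z/\sqrt s)} .
\end{equation}
Take logarithms and expectations. The numerator contributes a cross entropy between $\rho_v$ and $\rho_u$, and the result is the exact identity
\begin{equation}
F_d(\lambda,s)=\frac{I(v)-I(s)}d-\frac12\left(\frac su-1-\ln\frac su\right)+\frac1dD_{\rm KL}(\rho_v\|\rho_u).
\end{equation}
The relative entropy is nonnegative. By data processing it is at most the relative entropy of the two Gaussian noises, which equals $\frac d2(s/u-1-\ln(s/u))$ because $u/v=s/u$. This proves part (a).

For part (b), $F(\cdot,s)$ is concave, being a lower limit of concave functions, and $F(0,s)=0$. Hence $V\ge0$. Part (a) and bounded convergence give
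\begin{equation}\label{lim}
F(\lambda,s)=\frac14\int_s^{s-4\lambda}\bar q(s')\,ds'+O(\lambda^2)\qquad(\lambda\to0),
\end{equation}
locally uniformly in $s>0$. The right and left derivatives at $\lambda=0$ are therefore $-\bar q(s-)$ and $-\bar q(s+)$. By concavity, $V(q,s)=0$ exactly when $-q$ lies between them.

Finally, take $s=s_c-\gamma$ and $\lambda=-\gamma y/4$ with $y\in\R$. By Eq.~\eqref{lim}, as $\gamma\downarrow0$,
\[
\frac4\gamma\left[F(\lambda,s)+\lambda q\right]\longrightarrow q_-\min(y,1)+q_+\max(y-1,0)-qy .
\]
For $q_+<q<q_-$, the limit increases strictly up to $y=1$ and decreases strictly afterward. The functions on the left are concave in $y$, so their suprema converge to its maximum $q_--q$. This proves Eq.~\eqref{kauz}.

\begin{thebibliography}{99}
\bibitem{Sohl} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, and S. Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, ICML (2015).
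\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, Score-based generative modeling through stochastic differential equations, ICLR (2021).
\bibitem{Raya} G. Raya and L. Ambrogioni, Spontaneous symmetry breaking in generative diffusion models, NeurIPS (2023).
\bibitem{Biroli} G. Biroli, T. Bonnaire, V. de Bortoli, and M. M\'ezard, Dynamical regimes of diffusion models, arXiv:2402.18491.
\bibitem{YH} Z. Yu and H. Huang, Nonequilibrium physics of generative diffusion models, arXiv:2405.11932.
\bibitem{LiChen} M. Li and S. Chen, Critical windows: non-asymptotic theory for feature emergence in diffusion models, ICML (2024).
\bibitem{Achilli} B. Achilli, M. Benedetti, G. Biroli, and M. M\'ezard, Theory of speciation transitions in diffusion models with general class structure, arXiv:2602.04404.
\bibitem{Foam} J. Garnier-Brun, G. Biroli, M. M\'ezard, and J.-P. Bouchaud, Generative diffusion in long-range correlated landscapes: speciation cascade and the foam structure of the score, arXiv:2611.02955.
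\bibitem{Ghio} D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborov\'a, Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective, arXiv:2308.14085.
\bibitem{Paul} M. K. Paul, Yang-Lee zeros in machine learning: speciation and collapse in generative diffusion models, arXiv:2612.02062.
\bibitem{Sarkar} K. Sarkar, Score shocks: the Burgers equation structure of diffusion generative models, arXiv:2604.07404.
\bibitem{Sakamoto} R. Sakamoto and K. Sakamoto, The geometry of phase transitions in generative dynamics via projection caustics, arXiv:2606.13191.
\bibitem{Eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields \textbf{176}, 737 (2020).
\bibitem{Barbier} J. Barbier, Overlap matrix concentration in optimal Bayesian inference, Inf. Inference \textbf{10}, 597 (2021).
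\bibitem{AC} M. Aizenman and P. Contucci, On the stability of the quenched state in mean-field spin-glass models, J. Stat. Phys. \textbf{92}, 765 (1998).
\bibitem{Panchenko} D. Panchenko, The Parisi ultrametricity conjecture, Ann. Math. \textbf{177}, 383 (2013).
\bibitem{BLPS} I. Benjamini, R. Lyons, Y. Peres, and O. Schramm, Group-invariant percolation on graphs, Geom. Funct. Anal. \textbf{9}, 29 (1999).
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel, IEEE Trans. Inf. Theory \textbf{50}, 328 (2004).
\bibitem{NWZ} J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, arXiv:2007.11138.
\bibitem{Iba} Y. Iba, The Nishimori line and Bayesian statistics, J. Phys. A \textbf{32}, 3875 (1999).
\bibitem{Verdu} S. Verd\'u, Mismatched estimation and relative entropy, IEEE Trans. Inf. Theory \textbf{56}, 3712 (2010).
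\bibitem{TWZ} K. Tsirkas, L. Wang, and I. Zadik, The monotonicity of the Franz-Parisi potential is equivalent with low-degree MMSE lower bounds, arXiv:2603.20070.
\bibitem{Montanari} A. Montanari, Sampling, diffusions, and stochastic localization, arXiv:2305.10690.
\bibitem{FP} S. Franz and G. Parisi, Effective potential in glassy systems: theory and simulations, Physica A \textbf{261}, 317 (1998).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Sec.~7.3.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\end{thebibliography}

\end{document}
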